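# Equal Share Forces Exaggeration: Equilibria of Large Forecasting Contests with Private Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies winner-take-all forecasting contests, in which $n$ privately informed forecasters each name a point and the one closest to the outcome wins. Ottaviani and Sørensen (2006) predicted that such forecasters exaggerate their private information. Their prediction comes from a limit game with a continuum of players, and whether the equilibria of finite contests approach it has remained open. We prove that they do. In every dimension, for every prior density, and for general signals that may share a common error, symmetric equilibria exist and approach the strategies that maximize the logarithmic score of the crowd's density of forecasts. The same holds for asymmetric and approximate equilibria, provided that no individual forecaster is a favorite. In the Gaussian model of Ottaviani and Sørensen the limit is their linear rule $s\mapsto cs$. We also find the exact exponent of convergence: the truncated mean-square distance from this rule, weighted by the law of the winning signal, is $n^{-\min\{4,\,1/(1-c)\}+o(1)}$. The proofs use the equal-share objective of Ge, Wang, Li and Jin (2024) and require no regularity of the equilibria.

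## 1 Introduction

Professional forecasters are often rewarded for being the most accurate in a field of rivals. This changes what they report. A likely outcome attracts many forecasts, so a forecaster may do better by naming a less likely outcome at which she has little competition.

The standard model of this effect is due to Ottaviani and Sørensen (2006). Forecasters share a Gaussian prior and receive independent Gaussian signals. The finite contest is replaced by a *limit game*, in which a forecast earns the posterior density of the outcome divided by the density of rival forecasts. This game has a linear equilibrium that gives the signal more weight than Bayes' rule does.

The limit payoff is derived for rivals whose forecasts have a smooth density. A finite contest, however, is decided at distances of order $1/n$ from the outcome, and nothing is known to prevent its equilibria from clustering or oscillating at that scale. Even without private signals, the classical limit theorem of Osborne and Pitchik (1986) assumes that equilibria converge smoothly. This raises a first question:

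<p align="center"><b>Do the equilibria of finite contests converge to those of the limit game?</b></p>

Real contests have limited numbers of participants, so a second question follows:

<p align="center"><b>How far is an <i>n</i>-player equilibrium from the predicted rule?</b></p>

We answer both using an idea of Ge, Wang, Li and Jin (2024). In a symmetric constant-sum game, they ask whether a player can *secure an equal share* against the *population meta-strategy*, the average of the strategies in use. They show that in general no fixed strategy does so. In a large forecasting contest, we find that a limit equilibrium does, and that it earns strictly more unless the population is itself close to a limit equilibrium. At an equilibrium no strategy can offer every player more than an equal share, and convergence follows. Our contributions are as follows.

1. We prove convergence for general priors, signals and dimensions (Theorem 2). All limit equilibria put the same density of forecasts at the realized outcome, and this density maximizes the expected logarithmic score.

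2. We show that the limit is a single strategy under monotone likelihood ratios (Theorem 3), and in the Gaussian model with any amount of common error (Theorem 4). In particular, the rule of Ottaviani and Sørensen is the limit of *every* sequence of symmetric equilibria, including nonlinear and mixed ones.

3. In their model we prove upper and lower bounds on the distance to the limit with the same exponent (Theorems 5 and 6).

### 1.1 Related work

**Strategic forecasting.** Laster, Bennett and Geoum (1999) study contests among forecasters with common information. Private signals and the limit game are due to Ottaviani and Sørensen (2006, 2007); see the survey by Marinovic, Ottaviani and Sørensen (2013). Lichtendahl, Grushka-Cockayne and Pfeifer (2013) allow correlated signals and find that a large crowd switches from pure to mixed strategies as correlation grows. The Gaussian strategies in Theorem 4 belong to this literature. To our knowledge, the convergence of finite equilibria to them had not been proved, and no rate was known.

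**Location games.** Without signals the contest is Hotelling's location game, studied by Eaton and Lipsey (1975), Osborne and Pitchik (1986) and Ewerhart (2015). Núñez and Scarsini (2017) prove convergence of symmetric equilibria when there are finitely many locations. Frongillo, Hsu, Monroe and Thilagar (2026) obtain a $1/n$ rate for finitely supported outcomes. These results concern players with common information.

**Tools.** The link between proportional payouts and logarithmic objectives goes back to Eisenberg and Gale (1959), and the inequality that defines a limit equilibrium has the form used by Bell and Cover (1980). Lemma 1 is a classical semicontinuity fact (Goffman and Serrin, 1964). The case $R=0$ of Proposition 3 is the monotonicity condition of Lasry and Lions (2007), which Bayraktar and Zhang (2016) verified for convex rank rewards. Cai and Zheng (2026) use equal-share bounds in related winner-take-all games on finite sets.

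## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\omega$ for the volume of the unit ball in $\mathbb R^d$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_t$ is the $N(0,t)$ density. We set $0/0=0$ and $x/0=\infty$ for $x>0$. The letter $K$ denotes positive constants that do not depend on $n$ and may change between occurrences.

### 2.1 Forecasting contests and equilibrium

**Information.** The outcome $V\in\mathbb R^d$ has a density $f$. A common noise variable $W$, possibly trivial, is independent of $V$. Given $(V,W)=(v,w)$, the signals $s_1,\dots,s_n$ are independent with law $\ell(s\mid v,w)\,\pi(ds)$. Here $\pi$ is the unconditional law of a signal on a Polish space $\mathcal S$, and $\ell$ is jointly measurable. The following assumption is in force throughout.

**Assumption 1.** The likelihood $\ell(s\mid v,w)$ is continuous in $v$. For each $w$ and each compact $B\subset\mathbb R^d$, the function $L_{B,w}(s):=\sup_{v\in B}\ell(s\mid v,w)$ is $\pi$-integrable.

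**Strategies and payoffs.** Player $j$ observes $s_j$ and reports $A_j\in\mathbb R^d$, using private randomness if she wishes. The report closest to $V$ wins a prize of $1$, with ties broken uniformly.

Following Milgrom and Weber (1985), a *strategy* is a joint law $\sigma$ of signal and report whose first marginal is $\pi$. We write $U_n(\tau,\sigma)$ for the payoff of $\tau$ against $n-1$ rivals who use $\sigma$. By symmetry $U_n(\sigma,\sigma)=1/n$, the *equal share*.

For compactness we also allow *extended strategies*, with reports in the one-point compactification $X=\mathbb R^d\cup\{\infty\}$. They form a convex set $\mathcal K$ that is compact and metrizable in the weak topology. Convergence of strategies refers to this topology.

**Equilibrium.** A profile is an *$\varepsilon$-equilibrium* if the players' maximal gains from deviating sum to at most $\varepsilon$. For a symmetric profile $\sigma$, this means $nU_n(\tau,\sigma)\le1+\varepsilon$ for all $\tau$.

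**Proposition 1.** *For every $n\ge2$, the contest has a symmetric equilibrium.*

### 2.2 The limit game

For $\sigma\in\mathcal K$, let $\mu^\sigma$ be the density of the absolutely continuous part of the law of the report. We call $\sigma$ *diffuse* if $\int\mu^\sigma=1$. Pure strategies can be diffuse. Define
$$
\gamma^\sigma(v,w):=\mu^\sigma(v)\int\ell(s\mid v,w)\,\sigma(ds\mid a=v).
$$
This is the density of reports at $v$ when the outcome is $v$ and the noise is $w$. Equivalently, $\gamma^\sigma(\cdot,w)$ is the density of the absolutely continuous part of the locally finite measure
$$
\Gamma^\sigma_w(B):=\int\mathbf 1\{a\in B\}\,\ell(s\mid a,w)\,\sigma(ds,da),\qquad B\subset\mathbb R^d .
$$
Inside expectations, $\gamma^\sigma$ stands for $\gamma^\sigma(V,W)$. The limit payoff of a diffuse strategy $\tau$ is
$$
U_\infty(\tau,\sigma):=\mathbb E\Big[\frac{\gamma^\tau}{\gamma^\sigma}\Big]
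=\int\mathbb E_W\Big[\frac{f(a)\,\ell(s\mid a,W)}{\gamma^\sigma(a,W)}\Big]\,\tau(ds,da).\tag{1}
$$
When $W$ is trivial, the integrand is the payoff used by Ottaviani and Sørensen. A *limit equilibrium* is a diffuse $\sigma$ such that $\gamma^\sigma>0$ almost surely and $U_\infty(\tau,\sigma)\le1$ for every diffuse $\tau$.

**Example 1 (Gaussian contest).** Let $V\sim N(0,\alpha)$, $W\sim N(0,\beta)$ and $s_j=V+W+\epsilon_j$, where $\alpha>0$, $\beta\ge0$, and the $\epsilon_j$ are independent standard normals. Assumption 1 holds. Let $c_0\in(0,1)$ solve
$$
c_0^2=\alpha(1-c_0).
$$
Up to location and scale, $\beta=0$ is the model of Ottaviani and Sørensen, and their rule is $a=c_0s$.

## 3 Insufficiency of Passing to the Limit

Two examples show why solving the limit game does not by itself describe finite contests.

**Payoffs need not converge.** In Example 1 with $\beta=0$, let $\sigma^\star$ report $c_0s$, and let $\sigma_n$ round this report to the grid $n^{-1/2}\mathbb Z$. Then $\sigma_n\to\sigma^\star$. A player using $\sigma^\star$ beats all rivals using $\sigma_n$ whenever her report is closer to $V$ than every grid point. This has probability at least $n^{-1/2}/K$. Hence $nU_n(\sigma^\star,\sigma_n)\to\infty$, although $U_\infty(\sigma^\star,\sigma^\star)=1$.

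**Equilibria need not approach a limit equilibrium.** Let $V$ be uniform on $[0,1]$, with no signals. The limit equilibrium is the uniform law. Following Eaton and Lipsey (1975), put $\delta=1/(4m+4)$ and choose locations from $\delta$ to $1-\delta$. The gaps between them are, in order, one of length $2\delta$, then $2m$ of length $\delta$, then $m$ of length $2\delta$. Place two players at each extreme location and one at each other location.

Every player earns at least $\delta$. An unpaired player gains nothing by moving between or onto her neighbors, and any other move earns at most $\delta$. So this is an equilibrium. Yet as $m\to\infty$, two thirds of the reports lie in $[0,1/2]$.

## 4 A Sufficient Condition for Convergence

In the second example, the outcome all but identifies the winner. We show that excluding this is enough. For a sequence of profiles $(\sigma_{n,1},\dots,\sigma_{n,n})$, define
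$$
p_{n,j}(r):=\mathbb P\big(|A_j-V|\le rn^{-1/d}\,\big|\,V,W\big).
$$

**Condition 1 (No favorites).** For every $r>0$, $\max_jp_{n,j}(r)\to0$ in probability.

**Proposition 2.** *Condition 1 holds whenever the $n$-th profile uses $o(n)$ distinct strategies. In particular, it holds for every sequence of symmetric profiles.*

**Playing against the population.** The population meta-strategy is $\bar\sigma_n:=\frac1n\sum_j\sigma_{n,j}$. Let $\mathrm{Ent}_n(\tau)$ be the probability that an additional forecaster, who has her own signal and uses $\tau$, is strictly closer to $V$ than all $n$ players. Any player who deviates to $\tau$ earns at least this much. The payoffs sum to $1$, so every $\varepsilon$-equilibrium satisfies
$$
n\,\mathrm{Ent}_n(\tau)\le1+\varepsilon\qquad\text{for all }\tau.\tag{2}
$$
This is the only property of equilibrium used in this section. The next theorem shows that the discontinuity of Section 3 can only help an entrant.

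**Theorem 1.** *Suppose that Condition 1 holds and $\bar\sigma_n\to\sigma\in\mathcal K$. Then every diffuse $\tau$ satisfies*
$$
\liminf_{n\to\infty}\,n\,\mathrm{Ent}_n(\tau)\ge U_\infty(\tau,\sigma).
$$

Combining it with (2) gives our main result.

**Theorem 2 (Convergence).**

1. *Limit equilibria exist, and they all have the same density $\gamma^\star$ almost surely. Every diffuse $\tau$ satisfies $\mathbb E\log(\gamma^\tau/\gamma^\star)\le0$, with equality if and only if $\tau$ is a limit equilibrium.*
2. *Every limit equilibrium $\sigma^\star$ asymptotically secures an equal share: $\liminf_n n\,\mathrm{Ent}_n(\sigma^\star)\ge1$ against any sequence of profiles satisfying Condition 1.*
3. *Consider $\varepsilon_n$-equilibria satisfying Condition 1, with $\varepsilon_n\to0$. Every subsequence of $\bar\sigma_n$ has a further subsequence that converges to a limit equilibrium.*

Thus a large contest acts as if it chose a common strategy to maximize the logarithmic score of the crowd's histogram.

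### 4.1 Identifying the limit

If the limit equilibrium is unique, the whole sequence in Theorem 2(3) converges. If it is also a pure rule $a^\star$, this convergence implies
$$
\frac1n\sum_{j=1}^n\mathbb E\min\{1,|A_j-a^\star(s_j)|\}\to0 ,
$$
by (4) in Appendix A.

**Theorem 3 (Monotone signals).** *Let $d=1$, let $W$ be trivial, and let $\pi$ be an atomless law on the line. Suppose that $\ell>0$ and that $\ell(s\mid v)\ell(s'\mid v')>\ell(s\mid v')\ell(s'\mid v)$ whenever $s<s'$ and $v<v'$. Then the limit equilibrium is unique, pure and nondecreasing.*

**Theorem 4 (Gaussian signals).** *The Gaussian contest has exactly one limit equilibrium.*

- *If $\beta<c_0$, it reports $c_0s$.*
- *If $\beta\ge c_0$, it reports $cs$ plus independent $N(0,c(\beta-c))$ noise, where $c=\alpha/(\alpha+\beta)$.*

*Every sequence of symmetric equilibria converges to this strategy.*

In both cases the slope equals $\alpha/(\alpha+\max\{\beta,c_0\})$. This exceeds the slope $\alpha/(\alpha+\beta+1)$ of the posterior mean, so forecasters exaggerate.

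## 5 Sharp Rate of Convergence

We now take the model of Ottaviani and Sørensen, which is Example 1 with $\beta=0$. Write $c=c_0$, and let $\sigma^\star$ be the rule $a=cs$. Let $\rho$ be the $N(0,1/(1-c))$ density, the law of the winner's signal in the limit game. Define
$$
D(\sigma):=\int\rho(s)\,\mathbb E_\sigma\big[\min\{1,(A-cs)^2\}\,\big|\,s\big]\,ds,
\qquad
\nu:=\min\Big\{4,\frac1{1-c}\Big\}>1 .
$$
A signal has variance $1+\alpha<1/(1-c)$, so its density is at most $K\rho$. Upper bounds on $D$ therefore also hold, up to a constant, under the actual law of the signal.

**Theorem 5.** *Symmetric $\varepsilon_n$-equilibria $\sigma_n$ satisfy $D(\sigma_n)\le K\varepsilon_n+n^{-\nu+o(1)}$.*

**Matching lower bound.** The exponent cannot be improved, whichever equilibria are selected.

**Theorem 6.** *Every sequence of symmetric equilibria $\sigma_n$ satisfies $D(\sigma_n)\ge n^{-\nu-o(1)}$.*

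The term $n^{-4}$ comes from an incentive of order $n^{-2}$ to adjust ordinary forecasts. The term $n^{-1/(1-c)}$ comes from extreme signals, for which the linear rule prescribes a report far beyond those of all rivals.

Both bounds rest on one inequality. Let $\mathbb E^{\rm win}$ denote expectation over the outcome and the winning report when all $n$ players use $\sigma^\star$.

**Proposition 3.** *Let $n\ge3$. Suppose that, given $V=v$, the report under $\tau$ has density $1+R(v,a)$ with respect to the report under $\sigma^\star$, where $R\ge-1/2$. Then every strategy $\sigma$ satisfies*
$$
nU_n(\sigma,\sigma^\star)+nU_n(\tau,\sigma)\ge2+\mathbb E^{\rm win}[R-8R^2].\tag{3}
$$

With $R=0$, it says that an equilibrium $\sigma$ secures an equal share against $\sigma^\star$. Only strategies close to $\sigma^\star$ can do so, which gives Theorem 5. With a suitable $\tau$, it says that $\sigma$ earns a definite amount more than an equal share. Strategies too close to $\sigma^\star$ cannot do so, which gives Theorem 6.

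## 6 Conclusion

Symmetric equilibria of large forecasting contests converge to equilibria of the limit game, and in the original Gaussian model we have determined the exponent of convergence. The argument compares an unknown equilibrium with explicit strategies through the equal-share benchmark, so the finite game never has to be solved. Section 3 shows that Condition 1 cannot be dropped in general. We do not know whether it can be dropped for Gaussian signals, and we have not determined the rate when there is a common error.

## A Proofs for Section 2

Throughout the appendices, $k=n-1$.

We use one standard fact. Let $\psi(s,a)$ be measurable in $s$ and continuous in $a\in X$, with $\sup_a|\psi(s,a)|$ integrable under $\pi$. Then
$$
\sigma\mapsto\int\psi\,d\sigma\quad\text{is continuous on }\mathcal K.\tag{4}
$$
Indeed, bounded continuous functions are dense in $L^1(\pi;C(X))$, and all elements of $\mathcal K$ have first marginal $\pi$.

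### A.1 Proof of Proposition 1

Fan's (1972) inequality states the following. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $F:\mathcal K^2\to\mathbb R$ be quasiconcave in its first argument and lower semicontinuous in its second. Then some $\sigma$ satisfies $\sup_\tau F(\tau,\sigma)\le\sup_\tau F(\tau,\tau)$.

Let $F(\tau,\sigma)$ be the probability that $\tau$ is *strictly* closer to $V$ than $k$ rivals using $\sigma$, with $|\infty-v|=\infty$. It is affine in $\tau$, and $F(\tau,\tau)\le1/n$. By (4), the conditional law of a rival's report given $(v,w)$ is weakly continuous in $\sigma$. The set $\{a'\in X:|a'-v|>r\}$ is open, so Fatou's lemma shows that $F$ is lower semicontinuous in $\sigma$. Hence some $\sigma\in\mathcal K$ satisfies $F(\tau,\sigma)\le1/n$ for all $\tau$.

Next we account for ties. Let $\tau$ have finite reports, and shift its report $A$ by $\pm te_1$ with a uniformly random sign. Almost surely $(V-A)\cdot e_1\ne0$, so for small $t$ one sign decreases the distance to $V$ and the other increases it. Let $G_-\le G_+$ be the conditional probabilities that a rival is strictly, respectively weakly, farther from $V$ than $A$. Letting $t\downarrow0$ and using convexity of $x^k$,
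$$
\frac1n\ge\mathbb E\,\frac{G_-^k+G_+^k}{2}\ge\mathbb E\int_0^1\big(G_-+x(G_+-G_-)\big)^k\,dx=U_n(\tau,\sigma).
$$

Finally, let $q(V,W)$ be the conditional probability that $\sigma$ reports $\infty$. That report wins with probability $q^k/n$, while any finite report wins with probability at least $q^k$. Replacing $\infty$ by $0$ therefore earns at least $1/n+(1-1/n)\mathbb Eq^n$. So $q=0$ almost surely, and $\sigma$ is a symmetric equilibrium. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 2

As a function of $(v,w)$,
$$
p_{n,j}(r)=\int\mathbf 1\{|a-v|\le rn^{-1/d}\}\,\ell(s\mid v,w)\,\sigma_{n,j}(ds,da).
$$
Its integral over $v$ in a compact set $B$ is at most $(\omega r^d/n)\int L_{B,w}\,d\pi$. Bound the maximum over $j$ by a sum over the $o(n)$ distinct strategies. For each $w$, the maximum then tends to $0$ in $L^1_{\rm loc}(dv)$. Since $V$ has a density and is independent of $W$, it tends to $0$ in probability. ∎

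### B.2 Proof of Theorem 1

**Lemma 1.** *Let $\Lambda_n\ge0$. Suppose that $\Lambda_n(v)\,dv$ converges vaguely to a locally finite measure $\Gamma$ whose absolutely continuous part has density $\Lambda$. Then $\liminf\int Fe^{-\Lambda_n}\ge\int Fe^{-\Lambda}$ for every integrable $F\ge0$.*

*Proof.* Let $E$ be a weak-* limit point of $e^{-\Lambda_n}$ in $L^\infty$. For a closed cube $B$ we have $\limsup\int_B\Lambda_n\le\Gamma(B)$. By Jensen's inequality, the average of $E$ over $B$ is at least $\exp(-\Gamma(B)/\mathrm{vol}(B))$. Lebesgue differentiation gives $E\ge e^{-\Lambda}$ almost everywhere. Weak-* compactness completes the proof. ∎

**Lemma 2.** *For $p_j\in[0,1]$, we have $\prod_j(1-p_j)\ge e^{-\sum_jp_j}-\max_jp_j$.*

*Proof.* Let $P$ be the product and $p$ the maximum. We may assume $p<1$. Since $1-p_j\ge e^{-p_j/(1-p)}$, the weighted AM–GM inequality gives $e^{-\sum p_j}\le P^{1-p}\le(1-p)P+p$. ∎

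*Proof of Theorem 1.* Write the entrant's report as $V-y_n$, where $y_n=n^{-1/d}y$. This change of variables gives
$$
n\,\mathrm{Ent}_n(\tau)=\int_{\mathbb R^d}\mathbb E\Big[\gamma_{n,y}\prod_j\big(1-p_{n,j}(|y|)\big)\Big]dy,\tag{5}
$$
where
$$
\gamma_{n,y}(v,w):=\mu^\tau(v-y_n)\int\ell(s\mid v,w)\,\tau(ds\mid a=v-y_n).
$$
Fix $y\ne0$ and put $t=\omega|y|^d$.

*The entrant.* Fix $w$ and a compact set $B$, and let $B'$ be a compact neighborhood of $B$. For large $n$,
$$
\int_B\big|\gamma_{n,y}(v,w)-\gamma^\tau(v-y_n,w)\big|\,dv\le\int_{a\in B'}\big|\ell(s\mid a+y_n,w)-\ell(s\mid a,w)\big|\,d\tau .
$$
The right side tends to $0$ by Assumption 1 and dominated convergence. Translation is continuous in $L^1_{\rm loc}$, so $\gamma_{n,y}(\cdot,w)\to\gamma^\tau(\cdot,w)$ in $L^1_{\rm loc}$. Hence $\gamma_{n,y}\to\gamma^\tau$ in probability.

*The population.* Put $\Lambda_n(v,w)=\sum_jp_{n,j}(|y|)$. For continuous, compactly supported $\psi$,
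$$
\int\psi(v)\Lambda_n(v,w)\,dv=t\int\operatorname*{avg}_{|v-a|\le|y_n|}\big[\psi(v)\ell(s\mid v,w)\big]\,\bar\sigma_n(ds,da).
$$
For each $s$, the average converges to $\psi(a)\ell(s\mid a,w)$ uniformly in $a$. The error is dominated by $2\|\psi\|_\infty L_{\operatorname{supp}\psi,w}(s)$. By (4), the integral tends to $t\int\psi\,d\Gamma_w^\sigma$. Thus $\Lambda_n(v,w)\,dv\to t\,\Gamma^\sigma_w$ vaguely for each $w$.

*Combining the two.* Fix $M<\infty$. Lemma 2, Condition 1 and bounded convergence give the first inequality below. Lemma 1 for each $w$, followed by Fatou's lemma, gives the second:
$$
\liminf_n\mathbb E\Big[\gamma_{n,y}\prod_j(1-p_{n,j}(|y|))\Big]
\ge\liminf_n\mathbb E\big[\min\{\gamma^\tau,M\}e^{-\Lambda_n}\big]
\ge\mathbb E\big[\min\{\gamma^\tau,M\}e^{-t\gamma^\sigma}\big].
$$
Let $M\to\infty$ and apply Fatou's lemma to (5). The result follows from $\int_{\mathbb R^d}e^{-\omega|y|^d\gamma}\,dy=1/\gamma$. ∎

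### B.3 Proof of Theorem 2

Fix a positive probability density $\chi$ on $\mathbb R^d$. Given $\sigma\in\mathcal K$, choose a Lebesgue-null set $N\ni\infty$ that carries the singular part of its report. Let $\sigma'$ replace every report in $N$ by an independent draw from $\chi$. Then $\sigma'$ is diffuse, and
$$
\gamma^{\sigma'}(v,w)=\gamma^\sigma(v,w)+\chi(v)\int\ell(s\mid v,w)\,\sigma(ds\times N).\tag{6}
$$

*Part 3.* By compactness, pass to a subsequence with $\bar\sigma_n\to\sigma\in\mathcal K$. Theorem 1 and (2) give $\mathbb E[\gamma^\tau/\gamma^\sigma]\le1$ for all diffuse $\tau$. Taking $\tau=\pi\otimes\chi$ shows that $\gamma^\sigma>0$ almost surely. It is also finite almost surely, because $\Gamma^\sigma_w$ is locally finite.

Taking $\tau=\sigma'$ shows that the integral in (6) vanishes almost surely. Its expectation is $\sigma(\mathcal S\times N)$, so $\sigma$ is diffuse. Thus $\sigma$ is a limit equilibrium.

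*Part 1.* Existence follows from Part 3 and Propositions 1 and 2. If $\sigma$ and $\tau$ are limit equilibria, then
$$
\mathbb E[\gamma^\tau/\gamma^\sigma+\gamma^\sigma/\gamma^\tau]\le2,
$$
which forces $\gamma^\tau=\gamma^\sigma$ almost surely. For any diffuse $\tau$, the inequality $\log z\le z-1$ gives $\mathbb E\log(\gamma^\tau/\gamma^\star)\le0$. Equality holds exactly when $\gamma^\tau=\gamma^\star$ almost surely, that is, when $\tau$ is a limit equilibrium.

*Part 2.* It suffices to consider subsequences along which $\bar\sigma_n$ converges to some $\sigma$. Theorem 1, (6) and Jensen's inequality give
$$
\liminf_n n\,\mathrm{Ent}_n(\sigma^\star)\ge\mathbb E[\gamma^\star/\gamma^{\sigma'}]\ge\frac1{\mathbb E[\gamma^{\sigma'}/\gamma^\star]}\ge1.\qquad∎
$$

### B.4 Proof of Theorem 3

Let $\sigma$ be a limit equilibrium and put $H=f/\gamma^\star$. By (1), $U_\infty(\tau,\sigma)=\int\ell(s\mid a)H(a)\,d\tau$.

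Let $u(s)>0$ be the supremum of the averages of $\ell(s\mid\cdot)H$ over intervals with rational endpoints. A strategy that selects such an interval as a function of $s$, and reports uniformly in it, is diffuse. Hence $\int u\,d\pi\le1$.

Let $G$ be the set of points at which $H$ is finite and which are Lebesgue points of $\min\{H,M\}$ for every integer $M$. Its complement is null. Continuity of $\ell$ gives $\ell(s\mid a)H(a)\le u(s)$ for all $s$ and all $a\in G$. Since $U_\infty(\sigma,\sigma)=1$, the measure $\sigma$ is concentrated on pairs with $a\in G$ and $\ell(s\mid a)H(a)=u(s)$.

For two such pairs $(s,a)$ and $(s',a')$, multiplying the optimality inequalities and cancelling $H(a)H(a')>0$ gives
$$
\ell(s\mid a)\,\ell(s'\mid a')\ge\ell(s\mid a')\,\ell(s'\mid a).
$$
So $s<s'$ implies $a\le a'$. At most countably many signals can then have more than one report. As $\pi$ is atomless, $\sigma$ is pure and nondecreasing.

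The average of two limit equilibria again has density $\gamma^\star$. It is therefore a limit equilibrium, hence pure, and so the two coincide. ∎

### B.5 Proof of Theorem 4

Here $\ell(s\mid v,w)=\varphi(s-v-w)/m(s)$, where $m=\varphi_{\alpha+\beta+1}$. Let $\sigma^\star$ be the stated strategy.

*Case $\beta<c_0$.* Write $c=c_0$. Then $\gamma^{\sigma^\star}(v,w)=\varphi(v/c-v-w)/c$. Put $t=s-a/c$. Using $\varphi(z+t)/\varphi(z)=e^{-tz-t^2/2}$ and $c^2=\alpha(1-c)$, we obtain
$$
f(a)\,\mathbb E_W\frac{\varphi(s-a-W)}{\gamma^{\sigma^\star}(a,W)}
=cf(a)\,e^{-t(1/c-1)a+(\beta-1)t^2/2}
=\rho(s)\,e^{-(c-\beta)t^2/2},\tag{7}
$$
where $\rho=\varphi_{1/(1-c)}$. By (1), $U_\infty(\tau,\sigma^\star)\le1$, with equality only if $\tau=\sigma^\star$. So $\sigma^\star$ is a limit equilibrium. Any limit equilibrium has the same density $\gamma^\star$, so it attains equality and equals $\sigma^\star$.

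*Case $\beta\ge c_0$.* This condition is equivalent to $\beta\ge c=\alpha/(\alpha+\beta)$, so $\sigma^\star$ is well defined. Given $V+W=x$, its report has law $N(cx,c\beta)$, which is also the conditional law of $V$. Hence
$$
\gamma^{\sigma^\star}(v,w)=\frac{f(v)\,\varphi_\beta(w)}{\varphi_{\alpha+\beta}(v+w)} .
$$
The integrand of (1) is then $\int\varphi(s-x)\varphi_{\alpha+\beta}(x)\,dx/m(s)=1$. So $\sigma^\star$ is a limit equilibrium.

For any limit equilibrium $\sigma$ and almost every $(a,x)$,
$$
e^{x^2/2}\,\gamma^\star(a,x-a)=\int e^{sx}\,\frac{\varphi(s)}{m(s)}\,\mu^\sigma(a)\,\sigma(ds\mid a).
$$
Uniqueness of Laplace transforms determines $\mu^\sigma(a)\sigma(ds\mid a)$ for almost every $a$. Thus $\sigma=\sigma^\star$.

In both cases, convergence follows from Proposition 2 and Theorem 2(3). ∎

## C Proofs for Section 5

We prove Proposition 3 in C.1, estimate payoffs against $\sigma^\star$ in C.2, and deduce Theorems 5 and 6 in C.3 and C.4.

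### C.1 Proof of Proposition 3

Let $\mathbb E^\star$ denote expectation over $V$ and one report $A$ from $\sigma^\star$. Given $(V,A)$, let $F$ and $G$ be the probabilities that a rival using $\sigma^\star$, respectively $\sigma$, is strictly farther from $V$ than $A$. Given $V$, the distance $|A-V|$ has no atoms. Therefore
$$
U_n(\tau,\sigma)=\mathbb E^\star[(1+R)G^k],\qquad
U_n(\sigma,\sigma^\star)=1-k\,\mathbb E^\star[F^{k-1}G],\qquad
\mathbb E^{\rm win}[\,\cdot\,]=n\,\mathbb E^\star[F^k\,\cdot\,].
$$
The middle identity holds because the payoffs sum to $1$. The AM–GM inequality gives
$$
kF^{k-1}G\le(1+R)G^k+(k-1)(1+R)^{-1/(k-1)}F^k .
$$
For $k\ge2$ and $R\ge-1/2$, the function $(k-1)(1+R)^{-1/(k-1)}$ has second derivative at most $16$. It is therefore at most $k-1-R+8R^2$. Taking expectations and multiplying by $n$ gives (3). ∎

### C.2 Payoffs against the linear rule

From here on $n$ is large. Put
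$$
T=\sqrt{2\log n},\quad b=\frac1c-1,\quad\lambda=\frac2c-1,\quad g(v)=\frac{\varphi(bv)}c,\quad h(u)=e^{-u^2/(2c)} .
$$
Note that $e^{KT}=n^{o(1)}$. Identity (7) with $\beta=0$ reads $f(v)\varphi(s-v)=\rho(s)g(v)h(v-cs)$.

When $V=a+y$, a rival using $\sigma^\star$ beats the report $a$ with probability $|Q(a,y)|$, where
$$
Q(a,y):=\int_{-y/c}^{y/c}\varphi\big(b(a+y)+z\big)\,dz=\Phi(ba+\lambda y)-\Phi(ba-y).
$$
Consequently
$$
nU_n(\sigma,\sigma^\star)=\int\rho(s)\,\mathbb E_\sigma[I_n(s,A)\mid s]\,ds,\tag{8}
$$
where
$$
I_n(s,a):=\int h(a+y-cs)\,ng(a+y)\,\big(1-|Q(a,y)|\big)^k\,dy .
$$
Pairing $z$ with $-z$ in the definition of $Q$ shows that
$$
|Q(a,y)|\ge g(a+y)\min\{|y|,1\}/K.\tag{9}
$$
Define $\kappa(a,y):=ng(a+y)e^{-n|Q(a,y)|/4}$, which is at least $ng(a+y)(1-|Q|)^k$.

**Lemma 3.** *For all $s$ and $a$, we have $0\le I_n(s,a)\le\int\kappa(a,y)\,dy\le KT^2$. If $|a-cs|\le1$, then $|\partial_aI_n(s,a)|\le KT^2(1+|s|)$.*

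*Proof.* By (9), $\kappa\le\min\{ng(a+y),\,K/\min\{|y|,1\}\}$. Since $g$ is bounded, the integral over $|y|\le1$ is at most $K\log n$. The remaining integral is at most $\int\min\{ng(v),K\}\,dv\le KT$.

For the derivative, use $|\partial_aQ|\le K(|a|+|y|)|Q|$ and $k|Q|(1-|Q|)^{k-1}\le Ke^{-n|Q|/4}$. When $|a-cs|\le1$, the $a$-derivative of the integrand is bounded in absolute value by
$$
K(1+|a|+|y|)\,h(a+y-cs)\,\kappa\le K(1+|s|)\,\kappa.\qquad∎
$$

Fix $\eta\in(0,1/4)$, and call $a$ *central* if $b|a|\le(1-\eta)T$. Central points satisfy $ng(a)\ge n^\eta/K$. Put $\Delta_n(s,a):=I_n(s,a)-h(a-cs)$.

**Lemma 4.** *If $a$ is central and $b|cs|\le T$, then*
$$
|\Delta_n|+|\partial_a\Delta_n|\le\frac{KT^3}{(ng(a))^2}.\tag{10}
$$
*Moreover, $n^2\partial_a\Delta_n$ converges uniformly on compact sets to a continuous function. Its value at $a=cs$ is*
$$
\frac{b^2a}{2g(a)^2}\Big[b^2a^2\Big(4b^2-\frac1{c^2}\Big)+3\Big(2b^2-\frac1c\Big)\Big].\tag{11}
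$$

*Proof.* We have $Q_y=\lambda\varphi(ba+\lambda y)+\varphi(ba-y)>0$ and $|Q_a|\le bQ_y$. Substituting $q=Q(a,y)$ gives
$$
I_n=\int_{-1}^1n(1-|q|)^k\,\Psi(a,q)\,dq,\qquad\Psi:=\frac{h(a+y-cs)\,g(a+y)}{Q_y(a,y)} .
$$
Here $\Psi(a,0)=h(a-cs)/2$. The weight $n(1-|q|)^k$ is even, has mass $2$, and has second moment $4/((n+1)(n+2))$. In the new variables, $\partial_q=Q_y^{-1}\partial_y$, and the $a$-derivative at fixed $q$ is $\partial_a-(Q_a/Q_y)\partial_y$.

*Large $q$.* The logarithmic derivatives of the three factors of $\Psi$ are $O(T+|y|)$. Hence
$$
\int(\Psi+|\partial_a\Psi|)\,dq\le K\int(T+|y|)\,h(a+y-cs)\,dy\le KT .
$$
So the range $|q|>T^4/n$ contributes $O(nTe^{-T^4/2})$ to $I_n$ and to its derivative. This is smaller than every power of $1/n$, as is the mass of the weight in that range.

*Small $q$.* For $|y|\le1/T$, the derivative $Q_y$ is within constant factors of $g(a)$. Since $a$ is central, $|q|\le T^4/n$ therefore implies $|y|\le1/T$. There, all partial derivatives of order $j\le3$ of $Q_y$, $Q_a$ and $g(a+y)$ are $O(T^jg(a))$, and those of $h$ are bounded. It follows that
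$$
|\partial_q^2\Psi|+|\partial_a\partial_q^2\Psi|\le KT^3g(a)^{-2}.
$$
Expand $\Psi$ and $\partial_a\Psi$ to second order in $q$. The linear terms integrate to zero, which proves (10). The function $\Psi$ is smooth and does not depend on $n$, so the same expansion gives $n^2\partial_a\Delta_n\to\partial_aP$ uniformly on compact sets, where $P:=2\partial_q^2\Psi(a,0)$.

*The coefficient.* By Lagrange inversion, $\frac12\partial_q^2\Psi(a,0)$ is the coefficient of $y^2$ in $h(a+y-cs)\,g(a+y)\,(y/Q)^3$. Also
$$
Q=2y\,g(a+y)\Big(1+\frac{b^2a^2-1}{6c^2}\,y^2+O(y^3)\Big).
$$
With $u=a-cs$, this yields
$$
P=\frac{h(u)}{4g(a)^2}\Big[\Big(2b^2a-\frac uc\Big)^2+2b^2-\frac1c-\frac{b^2a^2-1}{c^2}\Big].
$$
Differentiating in $a$ at $u=0$ gives (11). ∎

**Lemma 5.** *Let $\theta=(1-h(1))/2$. For every $\xi>0$, all large $n$, and every strategy $\sigma$,*
$$
nU_n(\sigma,\sigma^\star)-1\le-\theta D(\sigma)+\sqrt{n^{-\nu+\xi}D(\sigma)} .
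$$

*Proof.* Put $\delta=\min\{1,|a-cs|\}$. We claim that for all $s$ and $a$,
$$
I_n(s,a)-I_n(s,cs)\le-\theta\delta^2+e_n(s)\,\delta,\tag{12}
$$
where
$$
e_n(s):=\begin{cases}e^{KT}(ng(cs))^{-2}&\text{if }b|cs|\le(1-2\eta)T,\\ KT^2(1+|s|)&\text{otherwise.}\end{cases}
$$
In the second case, (12) follows from Lemma 3 and $\delta^2\le\delta$. In the first case, (10) gives $I_n(s,cs)=1+o(1)$ uniformly, and there are three possibilities for $a$.

- Suppose $|a-cs|\le1$. The segment from $cs$ to $a$ is central, and $g$ varies on it by a factor of at most $e^{KT}$. The claim follows from (10) and $1-h(\delta)\ge2\theta\delta^2$.
- Suppose $|a-cs|>1$ and $a$ is central. Then (10) gives $I_n(s,a)\le h(1)+o(1)$, which suffices.
- Suppose $a$ is not central. Outcomes $v=a+y$ with $|v-cs|\ge\eta T/(2b)$ contribute at most $KT^2h(\eta T/(2b))=o(1)$ to $I_n(s,a)$. All other outcomes are central and have $|y|\ge1$, so (9) gives $\kappa=o(1)$ uniformly on them. Since $h$ is integrable, $I_n(s,a)=o(1)$.

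This proves (12).

Under $\rho$, the variable $z=bcs$ has law $N(0,1-c)$, and $g(cs)=\varphi(z)/c$. Therefore
$$
\int\rho\,e_n^2\le n^{-4+o(1)}\int_{-T}^{T}e^{(4-\frac1{1-c})z^2/2}\,dz+n^{-\frac{(1-2\eta)^2}{1-c}+o(1)}\le n^{-\nu+\xi},
$$
provided $\eta$ is small enough. Integrate (12), using (8), the identity $nU_n(\sigma^\star,\sigma^\star)=1$, and the Cauchy–Schwarz inequality. ∎

### C.3 Proof of Theorem 5

Proposition 3 with $\tau=\sigma^\star$ gives $nU_n(\sigma_n,\sigma^\star)\ge1-\varepsilon_n$. By Lemma 5, $D=D(\sigma_n)$ satisfies
$$
\theta D\le\varepsilon_n+\sqrt{n^{-\nu+\xi}D}\le\varepsilon_n+\frac{\theta D}2+\frac{n^{-\nu+\xi}}{2\theta}.
$$
Since $\xi>0$ is arbitrary, the theorem follows. ∎

### C.4 Proof of Theorem 6

Put $S_n=nU_n(\sigma_n,\sigma^\star)-1$. It suffices to show that
$$
S_n\ge n^{-\nu-o(1)},\tag{13}
$$
because Lemma 5 then gives $D(\sigma_n)\ge S_n^2\,n^{\nu-\xi}$ for every $\xi>0$.

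Consider a strategy $\tau'$ whose report has conditional density $1+R'$ with respect to that of $\sigma^\star$. Set
$$
M_1:=\mathbb E^{\rm win}R'=nU_n(\tau',\sigma^\star)-1,\qquad M_2:=\mathbb E^{\rm win}(R')^2 .
$$
Apply Proposition 3 to $\tau=(1-t)\sigma^\star+t\tau'$ with $0\le t\le1/2$. Since $\sigma_n$ is an equilibrium, we get $S_n\ge tM_1-8t^2M_2$. If $M_1>0$, the choice $t=\min\{1/2,\,M_1/(16M_2)\}$ gives
$$
S_n\ge\min\Big\{\frac{M_1}4,\ \frac{M_1^2}{32M_2}\Big\}.\tag{14}
$$
To bound $M_2$, write the winning report as $cx$ and the outcome as $cx+y$. The density of $(x,y)$ under $\mathbb E^{\rm win}$ is at most
$$
\rho(x)\,h(y)\,\kappa(cx,y).\tag{15}
$$

**Case $c\le3/4$.** Here $\nu=1/(1-c)$. Let $J=\{s:T+1\le bcs\le T+2\}$. The strategy $\tau'$ reports $cs-3/b$ for $s\in J$, and $cs$ otherwise. Within any fixed distance of $J$, we have $\rho=n^{-\nu}e^{O(T)}$.

First, $I_n(s,cs)=o(1)$ uniformly for $s\in J$. Outcomes with $b|v|\ge T$ contribute at most $\int_{b|v|\ge T}ng(v)\,dv\le K/T$. Outcomes with $b|v|<T$ have $|y|\ge1/b$, so (9) gives
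$$
\kappa\le\frac K{ng(v)}\le Ke^{-(T^2-b^2v^2)/2}.
$$
These outcomes also contribute at most $K/T$.

Next, let $a=cs-3/b$ with $s\in J$. Then $ba\in[T-2,T-1]$ and $ng(a)\ge e^T/K$. For $|y|\le1/(ng(a))$, we have $g(a+y)\ge g(a)/K$, $|Q|\le K/n$ and $h(a+y-cs)\ge1/K$. Hence $I_n(s,a)\ge1/K$. By (8), $M_1\ge n^{-\nu}e^{-KT}$.

Finally, with $\zeta=3/(bc)$,
$$
R'(v,cx)=-\mathbf 1\{x\in J\}+\mathbf 1\{x+\zeta\in J\}\,\frac{\varphi(x+\zeta-v)}{\varphi(x-v)} .
$$
This vanishes unless $x\in J\cup(J-\zeta)$, and its absolute value is at most $e^{K(T+|y|)}$. The function $e^{K|y|}h(y)$ is bounded, so (15) and Lemma 3 give $M_2\le n^{-\nu}e^{KT}$. Now (14) gives (13).

**Case $c>3/4$.** Here $\nu=4$. We have $4b^2<1/c^2$ and $2b^2<1/c$, so (11) is negative for $a>0$. By Lemma 4, there is $\theta'>0$ such that for all large $n$,
$$
\partial_a\Delta_n(s,a)\le-\theta'n^{-2}\qquad\text{whenever }s\in[1,2]\text{ and }|a-cs|\le1/n.
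$$
Fix a smooth nonzero function $\psi$, supported in $[1,2]$, with $0\le\psi\le\theta'$. For large $n$, the map $x\mapsto s=x+n^{-2}\psi(x)$ is an increasing diffeomorphism that preserves $[1,2]$. Let $\tau'$ report $cx$ at signal $s$.

The displacement $u=cx-cs$ satisfies $-c\theta'n^{-2}\le u\le0$. Thus
$$
I_n(s,cx)-I_n(s,cs)\ge-\frac{u^2}{2c}+\theta'n^{-2}|u|\ge\frac{\theta'}2\,n^{-2}|u| ,
$$
and (8) gives $M_1\ge n^{-4}/K$. Moreover,
$$
1+R'(v,cx)=\frac{\varphi(x+n^{-2}\psi(x)-v)}{\varphi(x-v)}\,\big(1+n^{-2}\psi'(x)\big).
$$
So $R'$ vanishes unless $x\in[1,2]$, and $|R'|\le Kn^{-2}e^{K|y|}$. By (15) and Lemma 3, $M_2\le KT^2n^{-4}$. Again (14) gives (13). ∎
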